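\documentclass[twoside,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\age}{\mathfrak{a}}
\newcommand{\InfEx}{\mathbf{InfEx}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\DeclareMathOperator{\lt}{lt}
\DeclareMathOperator{\Pat}{Pat}

\title{Limit Learning Structures of a Given Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Equivalence structures and linear orders are two basic test cases for learning structures in the limit. The former have a rich learning theory, while no infinite family of the latter is learnable. We prove that these are the only two behaviors.

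Fix a countably infinite structure in a finite relational signature, and consider all structures with the same finite substructures. If the number of $n$-element substructures, up to isomorphism, is bounded by a polynomial, then every $\InfEx$-learnable family of these structures is finite and has a computable learner. Otherwise, every countable learning problem, for structures of any finite relational signature or for formal languages, is equivalent to a problem about these structures, and even to one inside a single bi-embeddability type. The same dividing line decides whether learnability is compact, whether some oracle suffices for all learnable families, and whether there are countably or continuum many infinitary $\Sigma_2$ theories.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a learner is shown larger and larger finite pieces of a countable structure and has to settle, after finitely many mind changes, on its isomorphism type. Suppose also that all candidates have the same finite substructures, so that no piece of data ever excludes one of them. How much can still be learned? The answer depends on the common class of finite substructures, called the \emph{age}. We determine it for every age in a finite relational signature.

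The criterion is explanatory learning from informant, $\InfEx_{\cong}$, introduced for structures by Fokina, K\"otzing and San Mauro~\cite{FKS} in the tradition of Gold~\cite{Gold} and of Martin and Osherson~\cite{MO}. They took equivalence structures as a case study for a general theory. Their learner first identifies the age of the target (its finite bi-embeddability type) and then separates the candidates of that age. The first step is a form of language learning from text. The second is specific to structures, and the following examples show how much it can vary.

\begin{example}\label{ex:eq}
For $S\subseteq\omega$, let $\A_S$ be the equivalence structure with infinitely many infinite classes, infinitely many classes of size $n+1$ for each $n\in S$, and no others. These structures are pairwise bi-embeddable. The infinite family $\{\A_{\{n\}}:n\in\omega\}$ is learnable. The family $\{\A_{\omega\setminus\{n\}}:n\in\omega\}$ is not, although each finite subfamily is. Such a failure of compactness was first observed in~\cite{FKS}.
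\end{example}

\begin{example}\label{ex:lo}
All infinite linear orders have the same age. Their isomorphism types are far more complicated than those of equivalence structures. Yet Bazhenov, Fokina and San Mauro~\cite{BFS} proved that no infinite family of them is learnable.
\end{example}

The \emph{profile} of an age counts its $n$-element members up to isomorphism. It is the partition function in Example~\ref{ex:eq} and the constant $1$ in Example~\ref{ex:lo}. Our main result (Theorems~\ref{thm:main}, \ref{thm:complexity} and~\ref{thm:transfer}) says that this count alone accounts for the difference.

\begin{quote}
\emph{If the profile of an age is bounded by a polynomial, then every learnable family of that age is finite and has a computable learner. Otherwise, every countable learning problem is equivalent to one about pairwise bi-embeddable structures of that age.}
\end{quote}

So an age that admits one infinite learnable family already contains the whole of learning theory for countable families. In particular, the case study of~\cite{FKS} is as general as possible. There is no restriction on arities and no effectiveness assumption on the age. The next example shows that the two sides can lie close together.

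\begin{example}\label{ex:pairs}
Take elements $a_i,b_i$ for $i\in\mathbb{Q}$. With the relation $\{(a_i,b_i,a_j,b_j):i<j\}$, only complete pairs are ordered. The profile is polynomially bounded, so all learnable families of this age are finite. With $\{(a_i,b_i,a_j):i<j\}$ instead, a lone $a_j$ has a position among the pairs. The profile is exponential, so every learning problem occurs in this age.
\end{example}

The closest earlier work is the following. In~\cite{BFS}, learnability of a given family is characterized by infinitary $\Sigma_2$ sentences, and the characterization is applied to particular classes. Montalb\'an~\cite{Mon} related the number of $\Sigma_2$ types to coding in the jump, with equivalence structures and linear orders among his examples. Cipriani, Fokina, Harrison-Trainor, Ko and Rossegger~\cite{CFHKR} proved dichotomies, along a different dividing line, for graphs omitting one induced subgraph. Braunfeld and Laskowski~\cite{BL} proved that every non-cellular structure has an extension of the same age which is bi-embeddable with continuum many structures. Linear orders fall on the complicated side of their theorem, as does a version of the first structure in Example~\ref{ex:pairs}, which we took from them. A learner needs more than non-isomorphism: the structures must differ on $\Sigma_2$ sentences without parameters.

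We borrow several ideas. Exchangeable tuples, and age-preserving extensions by finite pieces of prescribed sizes, are used in~\cite{BL}. Coding by shuffles of finite blocks is classical~\cite{AJK}. Products of finitely satisfiable types and their irreducible decompositions go back to Shelah; see~\cite{BL2}. Our normal form in the polynomial case is akin to Pouzet's theorem that structures of polynomial profile are almost multichainable~\cite[Theorem~13]{Pou}. We need it under a different hypothesis and prove it directly.

Section~\ref{sec:learning} fixes the framework. Section~\ref{sec:main} proves the dichotomy and bounds the complexity of the learners. Sections~\ref{sec:related} and~\ref{sec:languages} draw the consequences for other learning problems and for languages.

\section{Learning of Structures}\label{sec:learning}

Signatures are finite and relational. The structures to be learned are countably infinite, and families are countable. A \emph{copy} of $\A$ is an isomorphic structure $\C$ with domain $\omega$, and $\C[s]$ is its restriction to $\{0,\dots,s-1\}$. A \emph{learner} is a function $H$ from finite structures of this form to $\omega\cup\{?\}$. Reading $\C[0],\C[1],\dots$ is effectively equivalent to reading an informant for $\C$. Learners are arbitrary functions unless stated otherwise. Since our structures need not be computable, conjectures are labels.

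\begin{definition}
A \emph{learning problem} consists of a family $(\B_i)_{i\in I}$, where $I\subseteq\omega$, and a labeling $\ell\colon I\to\omega$. A learner $H$ \emph{solves} it if $\lim_sH(\C[s])=\ell(i)$ for every $i\in I$ and every copy $\C$ of $\B_i$. A family of pairwise non-isomorphic structures is \emph{learnable} if the problem with an injective labeling is solvable. It is \emph{pairwise learnable} if all its two-element subfamilies are learnable.
\end{definition}

Other labelings give learning up to bi-embeddability, or up to any other equivalence relation, as in~\cite{FKS}.

A \emph{$\Sigma_2$ sentence} is a countable disjunction of sentences $\exists x\,\psi(x)$, where $x$ is a finite tuple and $\psi$ is a countable conjunction of universal formulas. The following is the characterization of~\cite{BFS}, stated for arbitrary labelings. Its short proof is recalled in the appendix.

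\begin{thm}\label{thm:BFS}
A learning problem is solvable if and only if each $\B_i$ satisfies a $\Sigma_2$ sentence that fails in every $\B_j$ with $\ell(j)\neq\ell(i)$.
\end{thm}

Write $\A\preceq\B$ if every $\Sigma_2$ sentence true in $\A$ is true in $\B$. The pairwise learnable families are then the antichains of $\preceq$. For a tuple $a$ in $\A$, let $\varphi_{\A,a}$ say that some tuple satisfies all universal formulas true of $a$. Thus $\B\models\varphi_{\A,a}$ if and only if there is a tuple $b$ such that every finite substructure of $\B$ containing $b$ embeds into $\A$ with $b\mapsto a$. Every $\Sigma_2$ sentence true in $\A$ follows from some $\varphi_{\A,a}$, and enlarging $a$ strengthens $\varphi_{\A,a}$.

\subsection{Notation Regarding Ages}

An \emph{age} $\age$ is the class of finite structures that embed into some fixed countably infinite structure. We call $\age$ \emph{polynomial} if its profile is bounded by a polynomial. Throughout, $r\geq2$ bounds the arities, and \emph{type} means quantifier-free type. We identify an injective tuple with its range when convenient, and write $x_J$ for the subtuple of $x$ with coordinates in $J$.

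A structure of age $\age$ is \emph{existentially closed} if it satisfies every existential formula, with parameters from the structure, that holds in an extension of age $\age$. By the usual chain construction, every countable structure of age $\age$ has a countable existentially closed extension of age $\age$.

Let $x,y$ be disjoint injective tuples of the same positive length in $\A$. They are \emph{twins} if they have the same type over $\A\setminus(x\cup y)$. They are \emph{exchangeable} if the permutation $(x\ y)$, which swaps them and fixes everything else, is an automorphism. Exchangeable tuples are twins. Since arities are bounded, being twins is expressed by one universal formula. So is the statement that a given permutation of the entries of a tuple, extended by the identity, is an automorphism.

If $\A$ has age $\age$, call $x,y$ \emph{fragile} if they fail to be twins in some extension of $\A$ of age $\age$. By compactness, this holds if and only if every finite substructure containing $x\cup y$ has an extension in $\age$, by at most $r$ points, in which $x,y$ are not twins. So fragility is expressed by a conjunction of universal formulas computable from $\age$. Directly from the definitions we get:

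\begin{lemma}\label{lem:fragile}
If $P\subseteq\A$ both have age $\age$ and $P$ is existentially closed, then no pair of fragile twins of $\A$ lies inside $P$.
\end{lemma}

\section{Characterizing the Universal Ages}\label{sec:main}

The next definition isolates what happens in Example~\ref{ex:eq}.

\begin{definition}\label{def:universal}
An age $\age$ is \emph{universal} if there are structures $\A_S$ of age $\age$, for $S\subseteq\omega$, and $\Sigma_2$ sentences $\theta_n=\exists x\,\psi_n(x)$ such that:
\begin{enumerate}
\item[(U1)] $\A_S\models\theta_n$ if and only if $n\in S$.
\item[(U2)] If a $\Sigma_2$ sentence holds in $\A_S$, then there is a finite $D\subseteq S$ such that it holds in $\A_T$ for all $T\supseteq D$.
\item[(U3)] The structures $\A_S$ are pairwise bi-embeddable.
\item[(U4)] For some oracle $Z$, the conjuncts of the $\psi_n$ are uniformly $Z$-c.e., and $X\oplus Z$ computes a copy of $\A_S$ uniformly in $X$ and a $\Sigma^0_2(X)$ index of $S$.
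\end{enumerate}
\end{definition}

Conditions (U1) and (U2) say that $\Sigma_2$ sentences detect exactly the finite positive information about $S$. Theorem~\ref{thm:transfer} will justify the name.

\begin{thm}\label{thm:main}
Let $\age$ be an age.
\begin{enumerate}
\item If $\age$ is polynomial, then the structures of age $\age$ are well-quasi-ordered by $\preceq$ and have only countably many $\Sigma_2$ theories. In particular, every pairwise learnable family of age $\age$ is finite.
\item If $\age$ is not polynomial, then $\age$ is universal.
\end{enumerate}
\end{thm}

We attach to $\age$ a supply of finite pieces that can be added to a structure without changing its age. These pieces can be multiplied, and each is a product of irreducible ones. The proof then splits according to whether the irreducible pieces commute and whether their sizes are bounded.

\subsection{Limit Types}

Fix an existentially closed structure $M$ of age $\age$ with domain $\omega$, and an $\aleph_1$-saturated elementary extension $U$ of $M$. Let $I$ be a finite set. A subset of $M^I$ is \emph{external} if it has the form $\{x\in M^I:U\models\phi(x,b)\}$ with $\phi$ quantifier-free and $b$ in $U$. An ultrafilter on $M^I$ is \emph{free} if, for each finite $F\subseteq M$, it contains the set of injective tuples avoiding $F$.

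\begin{definition}
A \emph{limit type} $p$ on $I$ is the collection of external sets belonging to some free ultrafilter on $M^I$. Its \emph{size} is $|p|=|I|$. For $P\subseteq U$, its \emph{type over $P$} consists of the quantifier-free $\phi(x,b)$, with $b$ in $P$, that define a member of $p$.
\end{definition}

Projection to $J\subseteq I$ gives the \emph{restriction} $p|J$. Bijections between index sets give the notions of isomorphism and automorphism of limit types. For ultrafilters $\mu,\nu$ on $M^I,M^J$, with $I,J$ disjoint, define $\mu\otimes\nu$ on $M^{I\cup J}$ by
\[
X\in\mu\otimes\nu\iff\{x:\{y:(x,y)\in X\}\in\nu\}\in\mu .
\]
This product preserves freeness, is associative, and is compatible with restriction. It induces a product of limit types. Indeed, if $X$ is defined by $\phi(x,y,b)$, then its sections $X_x$ are external. The set $\{x:X_x\in\nu\}$ is external too: it is defined by $\phi(x,c,b)$, where $c$ in $U$ realizes the type of $\nu$ over $M\cup b$.

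A limit type $p$ on $I\neq\emptyset$ is \emph{irreducible} if there is no partition of $I$ into nonempty sets $J,J'$ with $p=p|J\otimes p|J'$. We also call $E\subseteq I$ irreducible if $p|E$ is. Limit types $p,q$ \emph{commute} if, after making their index sets disjoint, $p\otimes q$ and $q\otimes p$ are the same limit type on the union. A limit type is \emph{central} if it commutes with every limit type.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item A limit type is determined by its restrictions of size at most $r$.
\item Every limit type is the product, in some order, of its restrictions to its maximal irreducible sets. The union of two intersecting irreducible sets is irreducible.
\item Suppose that any two non-isomorphic irreducible limit types commute. Then an irreducible limit type that commutes with itself is central, and every proper restriction of an irreducible limit type is central.
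\end{enumerate}
\end{lemma}

\begin{proof}
(1) External sets are Boolean combinations of sets defined by atomic formulas.

(2) Split repeatedly to obtain a product of irreducible factors. Restricting this product shows that every irreducible set lies inside one factor. For the last statement, apply this to the restriction to the union.

(3) The first statement follows from (2). Let $q$ be an irreducible proper restriction of an irreducible $p$. Then $q$ commutes with $p$, hence with the restriction $q$ of $p$. So $q$ is central, and by (2) so is every proper restriction of $p$.
\end{proof}

A \emph{word} $W$ is a countable linear order whose points are labeled by limit types, its \emph{letters}. For countable $P\subseteq U$, the structure $P[W]$ consists of $P$ and, for each point of $W$, a new copy of the index set of its letter, called a \emph{cell}. Cells $c_1<\dots<c_l$ with letters $p_1,\dots,p_l$ have the type of $p_1\otimes\dots\otimes p_l$ over $P$. Every finite substructure of $P[W]$ embeds into $U$, so it belongs to $\age$. An injective tuple $x$ drawn from the cells has a limit type $\lt(x)$, obtained by restricting such a product.

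A set $B\subseteq U$ \emph{reads} a set $\Gamma$ of letters if any two tuples drawn from cells of words over $\Gamma$ that have the same type over $B$ have the same limit type.

\begin{lemma}\label{lem:read}
Every countable $\Gamma$ is read by a countable $B$, which can be taken finite if $\Gamma$ is finite. Moreover, we may assume $B\subseteq P\subseteq U$ for a countable existentially closed $P$ of age $\age$.
\end{lemma}

\begin{proof}
The tuples of length at most $r$ in question have countably many limit types, and finitely many if $\Gamma$ is finite. Separate each pair of these by an external set, collect the parameters, and use Lemma~\ref{lem:basic}(1). Next take a countable existentially closed extension $P$ of $M\cup B$. Since $M$ is existentially closed and $U$ is $\aleph_1$-saturated, $P$ embeds into $U$ over $M$. The image of $B$ defines the same external sets as $B$.
\end{proof}

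Exactly one of the following holds.
\begin{enumerate}
\item[(A)] Non-isomorphic irreducible limit types commute, and the sizes of irreducible limit types are bounded.
\item[(B)] Some two non-isomorphic irreducible limit types do not commute.
\item[(C)] Non-isomorphic irreducible limit types commute, and the sizes of irreducible limit types are unbounded.
\end{enumerate}
Typical examples are linear orders for (A), two-colored linear orders for (B), and equivalence structures for (C). Theorem~\ref{thm:main} follows from Propositions~\ref{prop:A}, \ref{prop:B} and~\ref{prop:C}, which treat these cases in turn.

\subsection{Commuting Letters of Bounded Size}\label{sec:A}

Assume (A). A \emph{run} is an infinite linearly ordered set $D$ of pairwise disjoint injective tuples of $M$, all of the same length, such that
\begin{equation}\label{eq:run}
\text{any $x<y$ in $D$ have the same type over }M\setminus\textstyle\bigcup\{w\in D:x\leq w\leq y\}.
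\end{equation}
Two increasing sequences of the same length from a run have the same type over $M\setminus\bigcup D$. To see this, move each of them to their coordinatewise maximum, one entry at a time, starting with the last.

\begin{lemma}\label{lem:runs}
Finitely many runs cover all but finitely many elements of $M$.
\end{lemma}

\begin{proof}
Expand $M$ by all relations on its domain, and let $M^*$ be a $(2^{\aleph_0})^+$-saturated elementary extension. Write $X^*$ for the interpretation of a relation $X$. An injective tuple $x$ from $M^*\setminus M$ determines the free ultrafilter $\{X:x\in X^*\}$, and so a limit type $\lt(x)$. By (A) and Lemma~\ref{lem:basic}(2), the maximal finite sets with irreducible limit type partition $M^*\setminus M$. Call them \emph{components}. The limit type of a finite union of components is the product of their limit types in some order.

We show that each component $c$, suitably enumerated, belongs to $D^*$ for some run $D$. This suffices: the sets $(\bigcup D)^*$ and the singletons of $M$ then cover $M^*$, and by saturation finitely many of them do. Note that $c\in D^*$ forces $D$ to be infinite.

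Suppose first that $\lt(c)$ is central. Enumerate $c$ increasingly in the order inherited from $\omega$. Let $\lambda$ be its ultrafilter, and let $\Lambda=\bigcap_{X\in\lambda}X^*$. The members of $\Lambda$ satisfy the same formulas of the expanded language as $c$. By saturation each is an increasingly enumerated component, so distinct members $x,y$ are disjoint. If $E$ is a finite union of other components, centrality gives
\[
\lt(x,E)=\lt(c)\otimes\lt(E)=\lt(y,E).
\]
Hence $x,y$ are twins in the original signature. By saturation there is $D\in\lambda$ whose members are pairwise twins. Any linear order makes $D$ a run.

Suppose now that $p=\lt(c)$ is not central. The automorphism group of $p$ acts on injective tuples by permuting coordinates. Let $T$ contain one tuple of $M$ from each orbit, and re-enumerate $c$ so that $c\in T^*$. Let $\mathcal F$ be the collection of sets $T\cap X$ with $X\in p$, and put
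\[
\Lambda=\bigcap_{Y\in\mathcal F}Y^*=\{x\in T^*:\lt(x)=p\}.
\]
By Lemma~\ref{lem:basic}(3), each member of $\Lambda$ is a whole component. Each component with limit type isomorphic to $p$ has exactly one enumeration in $\Lambda$.

Since $p$ does not commute with itself, there is an external set $O$ such that, for distinct $x,y\in\Lambda$, we have $(x,y)\in O^*$ exactly when $\lt(x,y)=p\otimes p$ with $x$ as the first factor. For distinct tuples, write $x<y$ for $(x,y)\in O^*$. This linearly orders $\Lambda$, because any three components form a product in some order. By saturation there is $D_1\in\mathcal F$ whose members are pairwise disjoint and linearly ordered by $<$.

Let $x<y$ be in $\Lambda$, and let $E$ be a finite union of components, none of which is a $w\in\Lambda$ with $x\leq w\leq y$. In a factorization of $\lt(x,y,E)$, the factors between $x$ and $y$ are not isomorphic to $p$, so they commute with $p$. Hence
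\begin{equation}\label{eq:shift}
\lt(x,E)=\lt(y,E).
\end{equation}
It follows that $\Lambda$ is convex in $D_1^*$. Indeed, any $w\in D_1^*\setminus\Lambda$ is disjoint from all members of $\Lambda$, so it lies in $M\cup E$ for such an $E$. As $O$ is external, \eqref{eq:shift} gives $x<w\Leftrightarrow y<w$.

By convexity and \eqref{eq:shift}, all $x,y\in\Lambda$ have this first-order property: whenever $x\leq x'<y'\leq y$ in $D_1^*$, the pair $x',y'$ satisfies \eqref{eq:run} with $D_1^*,M^*$ in place of $D,M$. By saturation, there is $D_2\subseteq D_1$ in $\mathcal F$ such that all $x,y\in D_2$ have this property. The convex hull of $D_2$ in $D_1$ is the required run.
\end{proof}

An \emph{alphabet} is a finite set of pairwise non-isomorphic irreducible limit types which contains, up to isomorphism, every irreducible restriction of its members.

\begin{lemma}\label{lem:normal}
There are a finite $K\subseteq U$ and an alphabet $\Gamma$ such that:
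\begin{enumerate}
\item Every finite or countable structure whose finite substructures lie in $\age$ is isomorphic to $K_0[W]$ for some $K_0\subseteq K$ and some word $W$ over $\Gamma$.
\item If such a $K_0[W]$ has age exactly $\age$, then each letter of $\Gamma$ is isomorphic to a restriction of a letter occurring infinitely often in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let runs $D_1,\dots,D_d$ cover $M\setminus K$, with $K$ finite. Choose a nonprincipal ultrafilter $\lambda_t$ on each $D_t$. It is free, and each of its powers concentrates on increasing sequences or on decreasing sequences.

Let $a$ be an injective tuple of $M$. We claim that for each $t\leq d$ there are a set $J$ of coordinates and an ultrafilter $\mu$ on $M^J$ such that:
\begin{itemize}
\item $\mu$ is a product of copies of restrictions of $\lambda_1,\dots,\lambda_t$;
\item the entries of $a$ outside $J$ are not covered by $D_1,\dots,D_t$;
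\item for $\mu$-almost all $y$, the tuple $a^y$ obtained by replacing $a_J$ with $y$ has the type of $a$.
\end{itemize}
For $t=0$ take $J=\emptyset$. For the next step, record which entries of $a^y$ are covered by $D_{t+1}$, their positions in the members of $D_{t+1}$, and how these members compare. This record is constant for $\mu$-almost all $y$. Let $J'$ be the set of coordinates of these entries. Replacing the members involved by any other sequence from $D_{t+1}$ in the same order preserves the type. So there is a restriction $\nu$ of a power of $\lambda_{t+1}$ such that, for $\mu$-almost all $y$ and $\nu$-almost all $z$, we may replace $a^y_{J'}$ with $z$. Now take $J\cup J'$ and $\mu|(J\setminus J')\otimes\nu$. This proves the claim.

Let $\Gamma$ be the alphabet of irreducible restrictions of the limit types of the $\lambda_t$. By the case $t=d$, every member of $\age$ embeds into $K[W]$ for some word $W$ over $\Gamma$. By compactness, the same holds for every countable structure whose finite substructures lie in $\age$. Here one takes an ultrafilter limit of the following data for its finite substructures: the element of $K$, or the letter and coordinate, assigned to each point, and the linear preorder given by the cells. The part of a cell that is actually used is a product of letters of $\Gamma$. This gives (1).

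Among all pairs $(K,\Gamma)$ satisfying (1), choose one with $|\Gamma|$ least. Let $K_0[W]$ have age $\age$. Let $\Gamma'$ consist of the letters isomorphic to a restriction of a letter that occurs infinitely often in $W$. It is an alphabet, and only finitely many cells have letters outside it. Distinct letters commute, so we may move these cells to the end of $W$. Let $c$ in $U$ realize the type of their product over $K_0\cup M$. Then $K_0[W]\cong(K_0\cup c)[W']$, where $W'$ is the rest of $W$. By the preceding paragraph, $(K_0\cup c,\Gamma')$ satisfies (1). Hence $\Gamma'=\Gamma$.
\end{proof}

Since distinct letters commute, $K_0[W]$ depends only on $K_0$ and on the linear orders $L_\gamma$ formed by the cells with letter $\gamma$, for $\gamma\in\Gamma$. For central $\gamma$ only the cardinality of $L_\gamma$ matters. If the age is exactly $\age$, Lemma~\ref{lem:normal}(2) has two consequences. First, $L_\gamma$ is infinite for every non-central $\gamma$, by Lemma~\ref{lem:basic}(3). Second, \emph{central cells are absorbed}: over $K_0$ and any finitely many cells, one more cell with a central letter can be embedded into an unused cell. Its position in the word is irrelevant, by centrality.

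\begin{prop}\label{prop:A}
In case (A), the age $\age$ is polynomial and the conclusion of Theorem~\ref{thm:main}(1) holds.
\end{prop}

\begin{proof}
A finite $K_0[W]$ is determined by $K_0$ and the numbers $|L_\gamma|$. So the profile is at most $2^{|K|}(n+1)^{|\Gamma|}$.

We use the familiar analysis of $\Sigma_2$ theories of linear orders (compare~\cite{Mon,BFS}). For an infinite linear order $L$, let $\Pat(L)$ be the set of sequences $(n_0,\dots,n_{k+1})$ of natural numbers, $k\geq0$, such that
\[
L\cong n_0+X_0+n_1+\dots+X_k+n_{k+1}\quad\text{with all $X_i$ infinite}.
\]
This set is closed under decreasing entries and deleting inner entries. It is thus a downset of $\omega\times\omega^{<\omega}\times\omega$, where $\omega^{<\omega}$ carries Higman's order. Better-quasi-orders include the well-orders, are well-quasi-orders, and are closed under finite products, finite sequences and passage to downsets~\cite{NW}. So the sets $\Pat(L)$ are well-quasi-ordered by inclusion. There are countably many of them, since each is determined by the finitely many minimal elements of its complement.

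Let $\A=K_0[W]$ and $\A'=K_0[W']$ have age $\age$. Suppose that $|L_\gamma|\leq|L'_\gamma|$ for central $\gamma$, and that $\Pat(L_\gamma)\subseteq\Pat(L'_\gamma)$ for all other $\gamma$. We show $\A\preceq\A'$. This finishes the proof, because these invariants range over a countable well-quasi-order.

Enlarge a given tuple $a$ of $\A$ so that it consists of $K_0$ and whole cells, and so that each gap it leaves in a non-central $L_\gamma$ is empty or infinite. Choose a corresponding tuple $a'$ in $\A'$, with the same number of cells of each central letter and the same pattern in each non-central order. Any finite extension of $a'$ embeds into $\A$ with $a'\mapsto a$: its new non-central cells go into the corresponding infinite gaps, and its new central cells are absorbed. So $\A'\models\varphi_{\A,a}$.
\end{proof}

\subsection{Letters That Do Not Commute}

\begin{prop}\label{prop:B}
In case (B), the age $\age$ is universal and is not polynomial.
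\end{prop}

\begin{proof}
Let $u,v$ be non-isomorphic irreducible limit types that do not commute. Take $B\subseteq P$ as in Lemma~\ref{lem:read}, with $B$ finite and reading $\{u,v\}$.

For finite words $W,W'$ over $\{u,v\}$, an isomorphism $B[W]\to B[W']$ fixing $B$ pointwise preserves limit types. So it preserves cells, letters, and the relative order of any $u$-cell and $v$-cell, whence $W=W'$. The $2^n$ words of length $n$ thus give structures of size $O(n)$, of which at most $O(n^{|B|})$ share an isomorphism type. Hence $\age$ is not polynomial.

\subsubsection*{Informal strategy}
We code $n\in S$ by the presence of a long periodic block. A sentence cannot refer to $B$, and other parameters might make unrelated tuples look like such a block. We therefore ask for a long sequence of twins. Being twins involves no parameters, and a long stretch of any such sequence must avoid the true $B$.

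\subsubsection*{The construction}
Let $s=\max(|u|,|v|)$ and $k=(|B|+1)(2s+3)$. Put
\[
m_0=1,\qquad N_n=|u|+m_n|v|,\qquad m_{n+1}=kN_n+1 .
\]
Partition $\mathbb{Q}$ into dense sets, one for each of the finite words $u$, $v$ and $(uv^{m_n})^k$, $n\in S$. Replace each rational by its finite word, called a \emph{block}, to obtain $W_S$. By back-and-forth, $W_S$ does not depend on the partition. Let $\A_S=P[W_S]$, which has age $\age$.

Twins $x,y$ are \emph{minimal} if there are no shorter twins $x',y'$ with entries from $x$ and $y$, respectively. The sentence $\theta_n$ says:
\begin{quote}
there are pairwise disjoint $N_n$-tuples $x^1,\dots,x^k$ such that $x^i,x^{i+1}$ are minimal fragile twins for each $i<k$.
\end{quote}
Minimality is existential, so $\theta_n$ has the required form.

\subsubsection*{The verification}
Let $x,y$ be twins in $\A_S$ that avoid $B$. Let $g\colon\A_S\setminus y\to\A_S\setminus x$ be the isomorphism that sends $x$ to $y$ and fixes everything else. We need two facts, which hold for $g^{-1}$ as well.

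\smallskip\noindent
\emph{(a) If a cell $c$ misses $y$, then $g(c)$ is contained in a cell.}

Suppose $g(c)\subseteq P$. Take cells $d<c<d'$ that miss $x\cup y$ and carry the letter different from that of $c$. They have the same type over $P$, so $(g(c),d)$ and $(g(c),d')$ have the same type over $B$. So do $(c,d)$ and $(c,d')$. Then $u$ and $v$ commute, a contradiction.

So there is a last cell $d$ meeting $g(c)$. Let $J$ be the set of coordinates of $c$ sent into $d$. Take a cell $d'$ with the letter of $d$, beyond all cells meeting $x\cup y\cup c$. Replacing the entries of $g(c)$ in $d$ by the corresponding entries of $d'$ preserves the type over $B$. Applying $g^{-1}$, we obtain a tuple with the type of $c$ over $B$ which lies in $d'$ on $J$ and agrees with $c$ elsewhere. As $B$ reads $\{u,v\}$ and $\lt(c)$ is irreducible, $J$ contains all coordinates.

\smallskip\noindent
\emph{(b) If $g$ maps a cell $c$ onto another cell, then the two have the same letter, and any cell $e$ between them that misses $x\cup y$ has a letter commuting with it.}

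This follows from $\lt(c)=\lt(g(c))$ and $\lt(c,e)=\lt(g(c),e)$.

\smallskip
Now suppose $n\in S$. Take the $k$ copies of $uv^{m_n}$ in a block $(uv^{m_n})^k$, and let $x,y$ be consecutive copies. They are twins, since deleting either leaves the same word. They are fragile, since a new $v$-cell inserted between them distinguishes their $u$-cells over $B$.

To see minimality, let $x',y'$ be twins with entries from $x,y$, and let $g$ be their map. A cell meeting $x'$ misses $y'$, so by (a) it is mapped entirely into a cell of $y$. The symmetric statement holds for $g^{-1}$. So $x',y'$ are unions of cells and $g$ maps cells onto cells. If $x'$ contains a $v$-cell, then by (b) the $u$-cell of $y$ lies in $y'$. So in any case $x'$ contains the $u$-cell of $x$, which is mapped onto that of $y$. By (b), all $v$-cells of $x$ lie in $x'$. Thus $x,y$ are minimal, and $\A_S\models\theta_n$.

Conversely, suppose $\A_S\models\theta_n$. Some $2s+2$ consecutive witnesses avoid $B$. Let $x,y$ be the middle two, and let $g$ be their map. Let $c$ be a cell meeting $x$. It meets at most $s$ witnesses. So, moving to the right from $x$ within the stretch, we reach a first witness $z'$ that misses $c$. Let $z$ be its predecessor. By (a), the map of $z,z'$ sends $c$ into a cell. That cell meets $z'$, so it is not $c$. Hence no point of $c$ is fixed, so $c\subseteq z$ and $z=x$. The same argument applies to the left of $y$. Therefore $x\setminus P$ and $y\setminus P$ are unions of cells, and $g$ maps the cells of $x$ onto those of $y$.

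By Lemma~\ref{lem:fragile}, $x$ contains a cell $c$. Let $Q$ be its block. By (b) and density, every cell of $x$ lies in the same block as its image. So $g$ maps $Q\setminus y$ onto $Q\setminus x$, preserving limit types. Since $Q$ is convex, $x\cap Q$ and its image $y\cap Q$ are twins. Minimality gives $x\cup y\subseteq Q$. Thus $Q$ has at least $2N_n$ elements, so it is a block $(uv^{m_j})^k$ with $j\in S$ and $j\geq n$.

Suppose $j>n$, so that $m_j>2N_n$. Then $x$ contains no $u$-cell, since by (b) at least $m_j$ cells would lie in $x\cup y$. So $x\cup y$ consists of $v$-cells, and by (b) only $v$-cells lie between $c$ and $g(c)$. If $v$ commutes with itself, then $c$ and $g(c)$ are twins. If it does not, then by (b) all cells between them lie in $x\cup y$. Then some cell of $x$ is adjacent to a cell of $y$, and these are twins. Either case contradicts minimality, because $|v|<N_n$. So $n=j\in S$, and (U1) holds.

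For (U2), let $a$ consist of finitely many elements of $P$ and finitely many whole blocks of $W_S$. Let $D$ be the set of $n$ for which one of these blocks is $(uv^{m_n})^k$. For $T\supseteq D$, choose the same elements of $P$, and blocks of the same kinds in the same order in $W_T$. Any finitely many further cells of $W_T$ can be matched with one-cell blocks of $W_S$ in the corresponding positions. So $\A_T\models\varphi_{\A_S,a}$. Condition (U3) holds because every word over $\{u,v\}$ embeds into every $W_S$.

For (U4), let $Z$ compute $\age$, a presentation of $P$, and the types over $P$ of all finite words over $\{u,v\}$. Write $n\in S\Leftrightarrow\exists t\,\forall t'\,R(n,t,t')$ with $R$ computable in $X$. Build a word by finite extensions, inserting new blocks only between or around existing ones. Insert one-cell blocks densely. For each pair $(n,t)$, insert blocks $(uv^{m_n})^k$ densely until some $R(n,t,t')$ is seen to fail. If that happens, declare the cells of the finitely many blocks built for $(n,t)$ to be one-cell blocks. The resulting word is $W_S$, and $Z$ supplies the diagram.
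\end{proof}

\subsection{Commuting Letters of Unbounded Size}

Assume (C). Here we code $n\in S$ by the presence of cells of a certain size. The difficulty is that a large cell might contain imitations of smaller ones. The next lemma provides letters for which this can be excluded. Two disjoint tuples of coordinates of a limit type are \emph{exchangeable} if their swap is an automorphism of it.

\begin{lemma}\label{lem:letters}
There are $l\geq r+2$ and central irreducible limit types $q_0,q_1,\dots$ such that $|q_0|>r$, $|q_{i+1}|>r(3|q_i|+1)$, each $q_{2n}$ is a restriction of $q_{2n+1}$, and one of the following holds.
\begin{enumerate}
\item[($\alpha$)] No $q_i$ has $l$ pairwise exchangeable tuples.
\item[($\beta$)] All but at most $r$ coordinates of each $q_i$ are partitioned into pairwise exchangeable tuples of length at most $r$, called \emph{petals}.
\end{enumerate}
\end{lemma}

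\begin{proof}
Let $p$ be irreducible on $I$, with $|I|>r$. Call an irreducible subset of size at most $r$ an \emph{edge}. For each partition of $I$ into nonempty sets $J,J'$, some edge meets both. Otherwise, for $|E|\leq r$, each irreducible factor of $p|E$ would lie in $J$ or in $J'$. These factors are central, so $p|E=p|(E\cap J)\otimes p|(E\cap J')$. By Lemma~\ref{lem:basic}(1) we would get $p=p|J\otimes p|J'$.

Suppose that, for some $l$, no irreducible limit type has $l$ pairwise exchangeable tuples. We may take $l\geq r+2$. Starting from a point and adding edges, we obtain a chain of irreducible subsets of $I$ that ends at $I$ and whose sizes grow by at most $r$ at each step. For $p$ large enough, two proper members of this chain serve as $q_{2n}$ and $q_{2n+1}$. They are central by Lemma~\ref{lem:basic}(3), and ($\alpha$) holds.

Otherwise put $l=r+2$. For arbitrarily large $t$, some irreducible $p$ has pairwise exchangeable tuples $y^1,\dots,y^t$. Take an edge $e$ meeting both $y^1$ and its complement. After renumbering, $e$ misses $y^i$ for $i>r$. For $r<h<t$, let $I_h$ be the union of the images of $e$ under the permutations of $y^1,\dots,y^h$. Since $h>r$, one can pass from any image to any other by repeatedly swapping some $y^i$ with a $y^j$ that misses the current image. No image lies inside a single $y^i$, so consecutive images intersect. Hence $I_h$ is irreducible. It is a proper subset of $I$, so $p|I_h$ is central. It consists of $e\setminus\bigcup_iy^i$ and the tuples $y^1_J,\dots,y^h_J$ for some $J$ with $1\leq|J|\leq r$. Two suitable values of $h$ give $q_{2n}$ and $q_{2n+1}$, and ($\beta$) holds.
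\end{proof}

A set of pairwise exchangeable tuples in a structure is \emph{tight} if, for no three of them $x^1,x^2,x^3$ and no nonempty proper set $J$ of coordinates, the permutation that cycles $x^1_J,x^2_J,x^3_J$ and fixes everything else is an automorphism.

\begin{lemma}\label{lem:tight}
Let $\{x^1,x^2,x^3\}$ be tight, and let $c,c'$ be exchangeable. Suppose that $c$ meets $x^1$ but misses $x^2$ and $x^3$, and that $c'$ misses all three. Then $x^1\subseteq c$.
\end{lemma}

\begin{proof}
Let $\tau=(c\ c')$ and $J=\{j:x^1_j\in c\}$. For $i=2,3$, the automorphism $(x^1\ x^i)\,\tau\,(x^1\ x^i)\,\tau$ cycles $x^1_J,x^i_J,\tau x^1_J$ and fixes everything else. These two automorphisms generate the alternating group on the four tuples $x^1_J,x^2_J,x^3_J,\tau x^1_J$. That group contains a cycle on the first three. By tightness, $J$ contains all coordinates.
\end{proof}

\begin{prop}\label{prop:C}
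In case (C), the age $\age$ is universal and is not polynomial.
\end{prop}

\begin{proof}
Take $l$ and the $q_i$ from Lemma~\ref{lem:letters}. These letters are central, so the order of cells is irrelevant and cells with the same letter are exchangeable.

Fix $d$, and let a finite set $B_d$ read $\{q_0,\dots,q_{d-1}\}$. Using each of these letters between $1$ and $n$ times gives $n^d$ structures $B_d[W]$ of size $O(n)$. No two are isomorphic over $B_d$, since such an isomorphism preserves cells. The number of orbits of $|B_d|$-tuples under the automorphism group of $B_d[W]$ is bounded independently of $W$. So only boundedly many of these structures share an isomorphism type. As $d$ is arbitrary, $\age$ is not polynomial.

\subsubsection*{The construction}
Take $P$ as in Lemma~\ref{lem:read}, reading all the $q_i$. Let $W_S$ have infinitely many cells with letter $q_{2n+1}$ for every $n$, infinitely many with letter $q_{2n}$ for every $n\in S$, and no others. Let $\A_S=P[W_S]$. Put $N_n=|q_{2n}|$ and $k_n=2^{N_n}l+1$. The sentence $\theta_n$ says:
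\begin{quote}
there is a tight set of $k_n$ pairwise exchangeable and pairwise fragile $N_n$-tuples.
\end{quote}
The additional condition in tightness is existential, so $\theta_n$ has the required form.

\subsubsection*{The verification}
Suppose $n\in S$, and take $k_n$ cells with letter $q_{2n}$. They form a tight set. Indeed, an automorphism cycling $x^1_J,x^2_J,x^3_J$ would show that $x^1$ has the same type over $P$ as a tuple spread over two cells, contrary to irreducibility. Any two of them, $x$ and $y$, are fragile. To see this, enlarge $x$ to a cell $(x,e)$ with letter $q_{2n+1}$. Then $\lt(x,e)$ is irreducible and $\lt(y,e)$ is not, so $x,y$ have different types over $P\cup e$. Hence $\A_S\models\theta_n$.

Conversely, suppose $\A_S\models\theta_n$. By Lemma~\ref{lem:fragile}, some cell $c$ meets a witness. Let $c'$ be a cell with the same letter that misses all witnesses, and let $\tau=(c\ c')$.

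Suppose first that $c$ meets a witness $x^1$ and misses two others, $x^2$ and $x^3$. By Lemma~\ref{lem:tight}, $x^1\subseteq c$. Conjugating $(x^1\ x^2)$ by $\tau$, and the result by $(x^1\ x^2)$, shows that $(x^1\ \tau x^1)$ is an automorphism. It fixes $P$ and moves exactly the part $x^1$ of $c$ into $c'$. As $\lt(c)$ is irreducible, this part is all of $c$. So $c$ has size $N_n$, and $n\in S$.

It remains to exclude the case that $c$ meets all witnesses but at most one. Then $l$ witnesses $x^1,\dots,x^l$ meet $c$ in the same nonempty set $J$ of coordinates. Put $\sigma=(x^1\ x^2)$ and $\sigma'=\tau\,(x^2\ x^3)\,\tau$. On the coordinates in $J$, these involutions act inside $c$ and $c'$, respectively. So $(\sigma\sigma')^2$ cycles the parts of $x^1,x^2,x^3$ outside $J$ and fixes everything else. By tightness these parts are empty. Thus $x^1,\dots,x^l$ lie inside $c$.

Their swaps fix $P$, so they are automorphisms of $\lt(c)$. This is impossible under ($\alpha$). Under ($\beta$), we have $|c|>N_n$, hence $|c|>r(3N_n+1)$, so $c$ has more than $3N_n$ petals. These are exchangeable in $\A_S$. As $N_n>r$, the tuple $x^1$ meets a petal $c_0$. Since $|c_0|\leq r$ and $l\geq r+2$, two of $x^2,\dots,x^l$ miss $c_0$. Some other petal misses these two and $x^1$. Lemma~\ref{lem:tight} gives $x^1\subseteq c_0$, contradicting $N_n>r$. This proves (U1).

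For (U2), let $a$ consist of finitely many elements of $P$ and whole cells. Let $D$ be the set of $n$ such that one of these cells has letter $q_{2n}$. For $T\supseteq D$, choose a corresponding tuple in $\A_T$. Any further cell of $\A_T$ embeds into an unused cell of $\A_S$ with a letter $q_{2n+1}$. So $\A_T\models\varphi_{\A_S,a}$. The same observation gives (U3).

For (U4), let $Z$ compute $\age$, a presentation of $P$, the index sets of the $q_i$ with their inclusions, and the types over $P$ of all finite words over the $q_i$. With $R$ as in the proof of Proposition~\ref{prop:B}, add infinitely many cells with each letter $q_{2n+1}$. For each $(n,t)$, keep adding cells with letter $q_{2n}$ until some $R(n,t,t')$ is seen to fail. If that happens, enlarge these cells to cells with letter $q_{2n+1}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Bounding the Complexity of the Learners}

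In general, even a learnable pair of computable structures may have no computable learner~\cite{BS}. For polynomial ages this cannot happen, whether or not the structures are computable.

\begin{thm}\label{thm:complexity}
If $\age$ is polynomial, then every learnable family of age $\age$ has a computable learner. Otherwise, for every oracle $X$, there is a learnable family of age $\age$ which no $X$-computable learner learns, under any injective labeling.
\end{thm}

\begin{proof}
Let $\age$ be polynomial, so that (A) holds. A learnable family is finite, and each member $\A$ has a tuple $a$ such that $\varphi_{\A,a}$ fails in the others. Enlarge $a$ as in the proof of Proposition~\ref{prop:A}. Up to isomorphism over $a$, its finite extensions in $\A$ are obtained by inserting cells into the infinite gaps, adding central cells, and passing to substructures containing $a$. An extension by $n$ points needs at most $n$ new cells, and its relations are given by a finite table. So the set of universal formulas true of $a$ is decidable. The learner of Lemma~\ref{lem:guess} is then computable.

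For the second statement we diagonalize in the manner of Jain and Sharma~\cite{JS}. Put
\[
S_n=\{\langle n,2j\rangle:j\in\omega\},\qquad
S_{n,m}=\{\langle n,2j\rangle:j\leq m\}\cup\{\langle n,2m+1\rangle\}.
\]
For every $f\colon\omega\to\omega$, the family of all $\A_{S_n}$ and $\A_{S_{n,f(n)}}$ is learnable, by (U1) and Theorem~\ref{thm:BFS}. List the $X$-computable learners as $H_0,H_1,\dots$. If $H_n$ diverges on some copy of $\A_{S_n}$, put $f(n)=0$. Otherwise some tuple $a$ locks $H_n$ in $\A_{S_n}$, by Lemma~\ref{lem:lock}. By (U2), choose $f(n)$ so that $\A_{S_{n,f(n)}}\models\varphi_{\A_{S_n},a}$. Then $H_n$ has the same limit on some copies of these two structures. So no $H_n$ learns the family.
\end{proof}

\section{Related Learning Settings}\label{sec:related}

We now show that a universal age reproduces every family of structures. One translation works for all subfamilies and for learning up to any equivalence relation.

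\begin{thm}\label{thm:transfer}
Let $\age$ be an age that is not polynomial, and let $(\B_i)_{i\in\omega}$ be structures in any finite relational signature. There are pairwise bi-embeddable structures $(\C_i)_{i\in\omega}$ of age $\age$ and an oracle $Y$ such that:
\begin{enumerate}
\item $\C_i\cong\C_j$ if and only if $\B_i$ and $\B_j$ have the same $\Sigma_2$ theory.
\item For all $I\subseteq\omega$ and $\ell\colon I\to\omega$, the problem $((\B_i)_{i\in I},\ell)$ is solvable if and only if $((\C_i)_{i\in I},\ell)$ is.
\item For every $X\geq_TY$, the same holds for solvability by $X$-computable learners.
\end{enumerate}
\end{thm}

\begin{proof}
List the pairs $(i,a)$, where $a$ is an injective tuple of $\B_i$, and let $\varphi_n=\varphi_{\B_i,a}$ for the $n$th pair. Put $S_i=\{n:\B_i\models\varphi_n\}$ and $\C_i=\A_{S_i}$. Then (1) follows from (U1). By Theorem~\ref{thm:BFS}, the first problem in (2) is solvable if and only if, for each $i\in I$, some finite $D\subseteq S_i$ is contained in no $S_j$ with $j\in I$ and $\ell(j)\neq\ell(i)$. By (U1) and (U2), the same condition characterizes the second problem.

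For (3), let $Y$ compute $Z$ and the jump of a presentation of $(\B_i)_{i\in\omega}$. Given a copy $\B$ of $\B_i$, the set $S_i$ is $\Sigma^0_2(\B\oplus Y)$ by a fixed index. So by (U4) we can build a copy of $\C_i$ and run a learner for the second problem on it.

Conversely, let an $X$-computable $H$ solve the first problem. Call $n$ \emph{locked} if the tuple $a$ of the $n$th pair locks $H$ in $\B_i$, and let $e_n=H(\B_i[a])$, in the notation of the appendix. Being locked is $\Pi^0_1(X)$. By Lemma~\ref{lem:lock}, for each $j\in I$ the set $S_j$ contains a locked $n$, and $e_n=\ell(j)$ for every locked $n\in S_j$. On a copy of $\C_j$, output $e_n$ for the least pair $(n,b)$ such that ``$n$ is locked and $\psi_n(b)$ holds'' has not yet been refuted. By (U1), this converges to $\ell(j)$.
\end{proof}

In particular, several properties of an age that look unrelated are equivalent. Item (3) below determines exactly where the failure of compactness found in~\cite{FKS} occurs.

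\begin{corollary}\label{cor:equiv}
For an age $\age$, the following are equivalent.
\begin{enumerate}
\item $\age$ is polynomial.
\item Every learnable family of age $\age$ is finite.
\item Every pairwise learnable family of age $\age$ is learnable.
\item Some single oracle computes a learner for each learnable family of age $\age$.
\item The structures of age $\age$ have fewer than continuum many $\Sigma_2$ theories.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) implies the others by Theorems~\ref{thm:BFS}, \ref{thm:main} and~\ref{thm:complexity}. If (1) fails, then $\age$ is universal. By (U1) and (U2), the family $\{\A_{\{n\}}:n\in\omega\}$ refutes (2), and $\{\A_{\omega\setminus\{n\}}:n\in\omega\}$ refutes (3). Theorem~\ref{thm:complexity} refutes (4), and (U1) refutes (5).
\end{proof}

The dichotomy also has a form that does not mention learning. Knight~\cite{Kni} proved that a set computable from the jump of every copy of a linear order is computable from $\emptyset'$. The polynomial ages are exactly those for which this phenomenon holds and persists relative to every oracle.

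\begin{corollary}
If $\A$ has a polynomial age, then every set computable from the jump of every copy of $\A$ is computable from $\emptyset'$, and this relativizes. For every other age there is an oracle $Z$ with the following property. For each set $Y$, some structure of that age has an $X$-computable copy, for $X\geq_TZ$, exactly when $Y\leq_TX'$.
\end{corollary}

\begin{proof}
In the first case, write $\A=K_0[W]$ as in Section~\ref{sec:A}. Let $L$ be the sum of the orders $L_\gamma$, separated by single points. Every copy of $L$ computes a copy of $\A$, using finitely many parameters, so Knight's theorem and its relativizations apply. In the second case take $\A_S$ with $S=Y\oplus(\omega\setminus Y)$. By (U1) and (U4), an oracle $X\geq_TZ$ computes a copy exactly when $S$ is $\Sigma^0_2(X)$.
\end{proof}

\section{Relation to Language Learning}\label{sec:languages}

A countable class $\mathcal L$ of subsets of $\omega$ is $\TxtEx$-learnable by an arbitrary learner if and only if each $L\in\mathcal L$ has a \emph{tell-tale}: a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$ (Angluin~\cite{Ang}). In~\cite{FKS}, learning problems for equivalence structures are mapped to problems for languages. Universal ages admit a map in the other direction. For polynomial ages, learning the age as a language is enough.

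\begin{thm}\leavevmode
\begin{enumerate}
\item Let $\age$ be an age that is not polynomial, and let $\mathcal L$ be a countable class of languages. There are pairwise non-isomorphic structures $\C_L$ of age $\age$, for $L\in\mathcal L$, such that a subclass $\mathcal L_0$ is $\TxtEx$-learnable if and only if $\{\C_L:L\in\mathcal L_0\}$ is learnable.
\item A pairwise learnable family of structures with polynomial ages is learnable, provided that these ages form a $\TxtEx$-learnable class of languages.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Number the pairs $(D,L')$ with $D$ finite and $L'\in\mathcal L$. Let $S(L)$ be the set of pairs with $D\subseteq L\subseteq L'$, and let $\C_L=\A_{S(L)}$. The map $L\mapsto S(L)$ is injective. If $D$ is a tell-tale for $L$ in $\mathcal L_0$, then $(D,L)$ belongs to $S(L)$ and to no other $S(L'')$ with $L''\in\mathcal L_0$. Conversely, suppose that a finite subset of $S(L)$ is contained in no other such $S(L'')$. Then the union of its first components is a tell-tale for $L$ in $\mathcal L_0$. Now apply (U1), (U2) and Theorem~\ref{thm:BFS}.

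(2) Let $\A$ be in the family, and let $D$ be a tell-tale for its age. Consider the $\Sigma_2$ sentence saying that all members of $D$ embed and that every finite substructure embeds into $\A$. Within the family, it holds exactly in the structures with the age of $\A$. By Theorem~\ref{thm:main} there are finitely many of these, and pairwise learnability supplies $\Sigma_2$ sentences separating $\A$ from each of the others. Take the conjunction and apply Theorem~\ref{thm:BFS}.
\end{proof}

By Corollary~\ref{cor:equiv}(3), statement (2) fails as soon as any one non-polynomial age is allowed.

\begin{thebibliography}{99}

\bibitem{Ang} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control} 45 (1980), 117--135.

\bibitem{AJK} C.~J.~Ash, C.~G.~Jockusch and J.~F.~Knight. Jumps of orderings. \emph{Transactions of the American Mathematical Society} 319 (1990), 573--599.

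\bibitem{BFS} N.~Bazhenov, E.~Fokina and L.~San Mauro. Learning families of algebraic structures from informant. \emph{Information and Computation} 275 (2020), 104590.

\bibitem{BS} N.~Bazhenov and L.~San Mauro. On the Turing complexity of learning finite families of algebraic structures. \emph{Journal of Logic and Computation} 31 (2021). arXiv:2106.14515.

\bibitem{BL2} S.~Braunfeld and M.~C.~Laskowski. Characterizations of monadic NIP. \emph{Transactions of the American Mathematical Society, Series B} 8 (2021), 948--970.

\bibitem{BL} S.~Braunfeld and M.~C.~Laskowski. Counting siblings in universal theories. \emph{Journal of Symbolic Logic} 87 (2022). arXiv:1910.11230.

\bibitem{CFHKR} V.~Cipriani, E.~Fokina, M.~Harrison-Trainor, L.~Ko and D.~Rossegger. Dichotomy results for classes of countable graphs. arXiv:2512.09832, 2025.

\bibitem{FKS} E.~Fokina, T.~K\"otzing and L.~San Mauro. Limit learning equivalence structures. In \emph{Algorithmic Learning Theory}, Proceedings of Machine Learning Research 98 (2019), 383--403.

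\bibitem{Gold} E.~M.~Gold. Language identification in the limit. \emph{Information and Control} 10 (1967), 447--474.

\bibitem{JS} S.~Jain and A.~Sharma. On the non-existence of maximal inference degrees for language identification. \emph{Information Processing Letters} 47 (1993), 81--88.

\bibitem{Kni} J.~F.~Knight. Degrees coded in jumps of orderings. \emph{Journal of Symbolic Logic} 51 (1986), 1034--1042.

\bibitem{MO} E.~Martin and D.~Osherson. \emph{Elements of Scientific Inquiry}. MIT Press, 1998.

\bibitem{Mon} A.~Montalb\'an. Counting the back-and-forth types. \emph{Journal of Logic and Computation} 22 (2012), 857--876.

\bibitem{NW} C.~St.~J.~A.~Nash-Williams. On better-quasi-ordering transfinite sequences. \emph{Proceedings of the Cambridge Philosophical Society} 64 (1968), 273--290.

\bibitem{Pou} M.~Pouzet. The profile of relations. arXiv:math/0703211, 2007.

\end{thebibliography}

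\appendix

\section{Locking Sequences}

We recall the standard locking argument~\cite{MO,FKS,BFS} in the form used above. For an injective tuple $a=(a_0,\dots,a_{s-1})$ of $\B$, let $\B[a]$ be the structure on $\{0,\dots,s-1\}$ for which $i\mapsto a_i$ is an embedding into $\B$. The tuple $a$ \emph{locks} a learner $H$ in $\B$ if $H(\B[b])=H(\B[a])$ for every injective tuple $b$ of $\B$ extending $a$.

\begin{lemma}\label{lem:lock}
If $H$ converges on every copy of $\B$, then some tuple locks $H$ in $\B$. If $a$ locks $H$ in $\B$ and $\C\models\varphi_{\B,a}$, then $H$ converges to $H(\B[a])$ on some copy of $\C$.
\end{lemma}

\begin{proof}
If no tuple locks $H$, enumerate $\B$ by alternately forcing a mind change and listing the least unlisted element. Then $H$ diverges on the resulting copy. For the second statement, enumerate $\C$ starting with a witness for $\varphi_{\B,a}$. From that point on, each initial segment has the form $\B[b]$ with $b$ extending $a$.
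\end{proof}

\begin{lemma}\label{lem:guess}
Suppose that each $\B_i$ has a tuple $a_i$ such that $\varphi_{\B_i,a_i}$ fails in all $\B_j$ with $\ell(j)\neq\ell(i)$. Then the problem is solvable. If $I$ is finite and the set of universal formulas true of each $a_i$ is decidable, then it has a computable solution.
\end{lemma}

\begin{proof}
List all pairs $(i,b)$, where $i\in I$ and $b$ is a tuple of natural numbers of the length of $a_i$. Say that $\C[s]$ refutes $(i,b)$ if it contains $b$ and a counterexample, for $b$, to one of the first $s$ universal formulas true of $a_i$. Output $\ell(i)$ for the first unrefuted pair among the first $s$, and $?$ if there is none. On a copy of $\B_j$, some pair is never refuted, and the learner settles on the first such pair $(i,b)$. Then $\B_j\models\varphi_{\B_i,a_i}$, so $\ell(i)=\ell(j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BFS}]
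If $H$ solves the problem, choose $a_i$ locking $H$ in $\B_i$. By Lemma~\ref{lem:lock}, every $\B_j$ satisfying $\varphi_{\B_i,a_i}$, including $\B_i$ itself, has label $H(\B_i[a_i])$. The converse follows from Lemma~\ref{lem:guess}, since every $\Sigma_2$ sentence true in $\B_i$ follows from some $\varphi_{\B_i,a}$.
\end{proof}

\end{document}
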